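# An Entropy Bound for Multi-Row Cuts and Branching, with an Application to Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what is gained by repeatedly adding all inequalities valid for relaxations of a mixed 0-1 program that keep the variable upper bounds and at most $k$ further rows. These rows may be arbitrary combinations of constraints and earlier cuts. We show that one round can be simulated by a mean-preserving perturbation of the $m$ binary variables that loses at most $k\ln(em/k)$ units of entropy, whatever the coefficients are. This yields a sufficient condition for a point to survive many rounds.

We apply the condition to metric capacitated facility location with $n$ clients and splittable demand. After $r$ rounds, followed by branching on the binary variables with $N$ leaves, the worst-case integrality gap is
$$\Omega\Big(\log\frac{n}{kr\ln(en/k)+\ln N}\Big).$$
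The closure that we analyze also contains the disjunctive cuts on $k-1$ integer forms. For this closure, without branching, the worst-case gap is $\Theta(\log(n/(kr)))$ when $k\ge2$ and $kr\le n/\ln^2n$. If $kr$ and $\ln N$ are at most $n^{1-\delta}$ for a fixed $\delta>0$, the worst-case gap has the same order as after one round of lifted flow cover inequalities.

## 1 Introduction

Variable upper bounds model the fixed charges of facility location, lot-sizing and network design. The usual way to strengthen these models is to keep the bounds, reduce the other constraints to one row, and study the convex hull of the resulting set. This program was started by Padberg et al. (1985) and Van Roy and Wolsey (1986), and Gu et al. (1999) combined it with sequence independent lifting. Shebalov and Klabjan (2006) treat a general single row with affine bounds, and they close by proposing lifting functions with several arguments.

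We ask how far this program can lead. Suppose that the convex hull of every relaxation with $k$ rows were available, that it could be used for many rounds, and that we could branch afterwards. How much of the integrality gap would remain?

We write the feasible set of a mixed 0-1 program as $X\cap Q_0$. Here $Q_0$ is the LP relaxation, and $X$ is given by integrality and by the constraints that are always kept, such as the variable upper bounds. Both sets are assumed compact. For a compact convex set $Q\subseteq Q_0$ we define
$$\mathcal C_k(Q)=Q\cap\bigcap_{\Pi}\operatorname{conv}\{z\in X:\ \Pi z\in\Pi Q\},\tag{1}$$
where $\Pi$ ranges over all linear maps to $\mathbb R^k$. We let $Q_r=\mathcal C_k(Q_{r-1})$ for $r\ge1$. Each $Q_r$ is compact and convex, and it contains the feasible set.

Our application is *metric capacitated facility location*. We are given a finite metric space $(V,c)$ and a set $D\subseteq V$ of $n$ clients with demands $d_j>0$. Each facility $i\in F$ is located at a point of $V$, and it has capacity $u_i>0$ and opening cost $f_i\ge0$. We minimize $f\cdot y+c\cdot x$ subject to
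$$\sum_{i\in F}x_{ij}=d_j\qquad j\in D,\tag{2}$$
$$\sum_{j\in D}x_{ij}\le u_iy_i,\qquad 0\le x_{ij}\le d_jy_i,\qquad y\text{ binary}.\tag{3}$$
The set $X$ is given by (3), with $x$ continuous. We consider feasible instances and denote the optimal value by $\mathrm{OPT}$. The *gap* of a relaxation is $\mathrm{OPT}$ divided by its optimal value.

We prove that the gap can be of order $\log n$ even when $kr=n^{0.99}$ and the cuts are followed by a tree with $\exp(n^{0.99})$ leaves. A gap of $O(\log n)$ is already guaranteed by one simple family of lifted flow covers. Thus, on this problem and in this range, exact lifting, further facets and multivariate lifting functions can improve the worst-case guarantee only by a constant factor. We also determine the rate at which the gap of $Q_r$ falls as $kr$ grows, for $k\ge2$ and $kr\le n/\ln^2n$.

Valid inequalities for (2)–(3) are studied by Aardal et al. (1995). Kolliopoulos and Moysoglou (2014) show that the flow cover, effective capacity and submodular inequalities of that paper leave an unbounded gap. They show the same for a linear number of Sherali–Adams levels. An et al. (2017) obtain a constant gap from a multicommodity flow relaxation, so our lower bound is a limitation of the cutting technique and not of linear programming. Li (2015) proves a logarithmic gap for one explicit relaxation of capacitated $k$-median. He uses an expander with one unit of excess demand at every vertex, and our instance is built on this idea.

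Bodur et al. (2018) study the $k$-aggregation closure of pure packing and covering programs, and they bound its rank from below in terms of the logarithm of the gap. For pure 0-1 programs, lower bounds on general cutting and branching procedures are given by Pokutta and Schulz (2010), Fleming et al. (2021) and Dey et al. (2023). The view that a linear inequality conveys few bits goes back to the communication arguments of Impagliazzo et al. (1994). Our induction over rounds follows the pattern of Chvátal et al. (1989). The new ingredient is a coupling, Theorem 1, that carries this induction through arbitrary mixed integer hulls of $k$ rows.

Section 2 describes the cuts contained in (1). Section 3 proves the entropy bound for general mixed 0-1 programs. Section 4 gives the lower and upper bounds for facility location and a consequence for branch-and-cut. One rounding lemma is proved in Appendix A.

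## 2 Valid inequalities from few rows

In this section we first show that (1) contains the standard families of cuts. We then single out the two families used in the upper bound.

### 2.1 Basic properties of the closure

We denote the binary part of a point $z$ by $y$.

**Proposition 1.** Let $Q\subseteq Q_0$ be compact and convex.

1. Take $k$ linear inequalities or equations valid for $Q$. Every inequality valid for the points of $X$ that satisfy them is valid for $\mathcal C_k(Q)$.
2. Let $s(z)$ be a vector of affine functions that are nonnegative on $Q$, and let the $k$ equations $Az+Bs(z)=a$ hold on $Q$. If $\alpha z+\gamma s\ge\alpha_0$ is valid for $\{(z,s):z\in X,\ s\ge0,\ Az+Bs=a\}$, then $\alpha z+\gamma s(z)\ge\alpha_0$ is valid for $\mathcal C_{k+1}(Q)$.
3. If $G$ is an integer matrix with $k-1$ rows, then $\mathcal C_k(Q)\subseteq\operatorname{conv}\{z\in Q:Gy\text{ integer}\}$.
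4. If $\Phi$ is the affine subspace defined by fixing some binary variables to 0 or 1, then $\mathcal C_{k+1}(Q)\cap\Phi\subseteq\mathcal C_k(Q\cap\Phi)$.

*Proof.* In each case we choose $\Pi$ and consider $z\in X$ and $z'\in Q$ with $\Pi z=\Pi z'$. Affine maps may be used, since constants cancel.

For part 1, let $\Pi$ consist of the $k$ left-hand sides. Then $z$ satisfies the $k$ constraints.

For part 2, let $\Pi z=(Az,\gamma s(z))$. The pair $(z,s(z'))$ lies in the given set, and $\gamma s(z')=\gamma s(z)$.

For part 3, let $\alpha z\ge\alpha_0$ be valid for the compact set on the right, and let $\Pi z=(Gy,\alpha z)$. Then $Gy'$ is integer, so $\alpha z=\alpha z'\ge\alpha_0$.

For part 4, let $\varphi(z)$ be the sum of $y_i$ over the variables fixed to 0 and of $1-y_i$ over those fixed to 1. It is nonnegative on $X\cup Q$, and there it vanishes exactly on $\Phi$. Append $\varphi$ to a given map to $\mathbb R^k$. If a convex combination of points $z$ lies in $\Phi$, then each $z$ lies in $\Phi$, and so does its partner $z'$. $\square$

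Part 1 covers every lifted inequality obtained from $k$ aggregated rows and the variable upper bounds. Part 2 covers cuts from $k$ tableau rows with continuous slack variables. Part 3 covers the multi-branch split cuts of Li and Richard (2008).

A *disjunction with $N$ terms* is a family $\mathcal P=\{P_1,\dots,P_N\}$ of convex sets in the space of the binary variables whose union contains all binary vectors. We write
$$Q^{\mathcal P}=\operatorname{conv}\bigcup_{a=1}^N\{z\in Q:\ y\in P_a\}.$$
The leaves of a tree that branches on linear functions of the binary variables, infeasible leaves included, form such a disjunction. The bound proved by the tree is the optimal value over $Q^{\mathcal P}$.

### 2.2 Flow cover inequality and group disjunctions

We return to facility location and write $x(I,J)=\sum_{i\in I,j\in J}x_{ij}$. We define $d(J)$, $u(I)$, $y(I)$ and $f(I)$ similarly.

**Proposition 2.** Let $r\ge1$, $(x,y)\in Q_r$ and $K=(k-1)r$.

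1. If $J\subseteq D$, the sets $F_0,F_1,F_2$ partition $F$, and $\lambda=d(J)-u(F_0)>0$, then
$$x(F_2,J)\ge\lambda\,(1-y(F_1)).\tag{4}$$
2. For any sets $G_1,\dots,G_K\subseteq F$, the point $(x,y)$ is the mean of a finitely supported random point $(x^\omega,y^\omega)\in Q_0$ with $\Pr[y^\omega(G_a)>0]\le y(G_a)$ for every $a$.

*Proof.* Consider a point of $X$ that satisfies the single row $x(F,J)=d(J)$. If $y(F_1)\ge1$, then (4) is trivial. Otherwise $F_1$ supplies nothing and $F_0$ supplies at most $u(F_0)$, so (4) holds again. Now apply part 1 of Proposition 1.

By part 3 of Proposition 1, $(x,y)$ is the mean of points of $Q_{r-1}$ at which $y(G_a)$ is integer for the first $k-1$ sets. Decompose each of these points with the next $k-1$ sets, and continue down to $Q_0$. At the stage where $G_a$ is treated, its value is a nonnegative integer with overall mean $y(G_a)$. Hence it is positive with probability at most $y(G_a)$. A value of zero stays zero at later stages. $\square$

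Inequality (4) is of the generalized flow cover type of Van Roy and Wolsey (1986), and Carnes and Shmoys (2015) use such inequalities for a single client. With $\xi_i=x(\{i\},J)$, equations (2) turn it into
$$\sum_{i\in F_0}(\xi_i-u_i)+\sum_{i\in F_1}(\xi_i-\lambda y_i)\le0.$$
For $i\in F_1$ with $u_i>\lambda$, this is a lifting of the one-element flow cover $\xi_i\le\lambda y_i$, with $F_0$ fixed at its upper bounds.

We also need transportation duality. A function on $V$ is evaluated at a facility by evaluating it at the facility's location.

**Proposition 3.**

1. If $(x,y)\in Q_0$ and $q\ge0$ is $\gamma$-Lipschitz on $V$, then
$$\sum_jd_jq(j)\le\sum_iu_iy_iq(i)+\gamma\,c\cdot x.$$
2. Let $O\subseteq F$. Suppose that $\sum_jd_jp(j)-\sum_{i\in O}u_ip(i)\le M$ for every positive 1-Lipschitz $p$. Then all demand can be served from $O$ at transportation cost at most $M$.

*Proof.* For part 1, multiply $q(j)\le q(i)+\gamma c(i,j)$ by $x_{ij}$ and sum.

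For part 2, large constant functions show that $u(O)\ge d(D)$, so the transportation problem is feasible. Its dual maximizes $\sum_jd_j\alpha_j-\sum_{i\in O}u_i\pi_i$ subject to $\alpha_j\le\pi_i+c(i,j)$ and $\pi\ge0$. For an optimal dual solution let $p(v)=\min_{i\in O}(\pi_i+c(i,v))$. Then $p(j)\ge\alpha_j$ and $p(i)\le\pi_i$. Apply the assumption to $p+\tau$ and let $\tau\downarrow0$. $\square$

## 3 Lower bounds via entropy

In this section the mixed 0-1 program is arbitrary. Let $h(t)=-t\ln t-(1-t)\ln(1-t)$, and let $H(y)=\sum_{i=1}^mh(y_i)$ for $y\in[0,1]^m$. This is the entropy of a vector of independent binary variables with mean $y$.

### 3.1 The coupling

We replace a random binary vector by a fractional vector that no given set of $k$ linear forms can distinguish from it, and that keeps almost all of the entropy.

**Theorem 1.** Let $1\le k\le m$, $A\in\mathbb R^{k\times m}$ and $y\in[0,1]^m$. Let $Y\in\{0,1\}^m$ have independent entries and mean $y$. There is a map $T:\{0,1\}^m\to[0,1]^m$ such that
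$$AT(Y)=AY,\qquad \mathbb E\,T(Y)=y,$$
$$H(y)-\mathbb E\,H(T(Y))\le\ln\sum_{i=0}^k\binom mi\le k\ln\frac{em}{k}.$$

*Proof.* We use the minimax theorem twice, each time for a continuous concave function on a compact convex set with feasible affine constraints.

Let $\mathcal T$ be the set of maps with $AT(b)=Ab$ for all binary $b$. It is compact and convex, and it contains the identity, for which $\mathbb E\,T(Y)=y$. Therefore
$$\max_{T\in\mathcal T,\ \mathbb ET(Y)=y}\mathbb E\,H(T(Y))=\inf_{g\in\mathbb R^m}\ \max_{T\in\mathcal T}\ \mathbb E\big[H(T(Y))+g\cdot(T(Y)-y)\big].\tag{5}$$

Fix $g$. For $\theta\in\mathbb R^k$ put $\eta=g+A^{\top}\theta$, and define
$$P_\theta(b)=\prod_{i=1}^m\frac{e^{\eta_ib_i}}{1+e^{\eta_i}},\qquad P^*(b)=\sup_\theta P_\theta(b).$$
The inner maximization in (5) separates over $b$. Since $\max_{0\le t\le1}(h(t)+\eta_it)=\ln(1+e^{\eta_i})$, we have
$$\max_{t\in[0,1]^m,\ At=Ab}\big(H(t)+g\cdot t\big)=\inf_\theta\Big(\sum_i\ln(1+e^{\eta_i})-\theta\cdot Ab\Big)=g\cdot b-\ln P^*(b).$$
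Thus the inner maximum in (5) equals $\mathbb E[-\ln P^*(Y)]$. Apply Gibbs' inequality to the distribution proportional to $P^*$. It gives
$$\mathbb E[-\ln P^*(Y)]\ge H(y)-\ln\sum_bP^*(b).\tag{6}$$

It remains to bound the last sum uniformly in $g$. Let $\zeta_1,\dots,\zeta_m$ be independent, with $\Pr[\zeta_i<t]=e^t/(1+e^t)$. Then $P_\theta(b)$ is the probability that $g+A^\top\theta-\zeta$ is positive where $b_i=1$ and negative where $b_i=0$. Hence $P^*(b)$ is at most the probability that some $\theta$ produces this sign pattern.

For fixed $\zeta$, the patterns produced correspond to the open cells of an arrangement of at most $m$ hyperplanes in $\mathbb R^k$. There are at most $\sum_{i\le k}\binom mi\le(em/k)^k$ such cells. Summing over $b$ bounds $\sum_bP^*(b)$ by the same number. The claim follows from (5) and (6). $\square$

The sum in (6) is the normalizing constant of Shtarkov (1987), familiar from universal coding.

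**Example.** Let $k=1$, $A=(1,2,4,\dots,2^{m-1})$ and $y=(\frac12,\dots,\frac12)$. The number $AY$ determines $Y$. The natural choice $T(Y)=\mathbb E[Y\mid AY]$ therefore loses all $m\ln2$ units of entropy. Theorem 1 provides a map that loses at most $\ln(m+1)$. $\square$

### 3.2 Points that survive many rounds

Let $W$ be a convex set of vectors $w$. Let $Z(y,w)$ be an affine map whose binary coordinates are the $m$ entries of $y$ and possibly some constants. We assume that
$$Z(b,w)\in X\quad\text{for all }b\in\{0,1\}^m,\ w\in W.\tag{7}$$

Consider the following game with *budget* $\beta$. A position is a pair $(y,w)\in[0,1]^m\times W$. Each round has three steps.

1. The adversary announces a finitely supported distribution of $y'\in[0,1]^m$ with mean $y$. It pays $H(y)-\mathbb E\,H(y')$ from its budget.
2. The responder assigns a vector $w'\in W$ to each possible $y'$, so that $\mathbb E\,w'=w$.
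3. The adversary selects one of the pairs $(y',w')$ as the next position.

The total payment may not exceed $\beta$. A strategy of the responder, which may depend on the whole history, is *winning* if $Z(y,w)\in Q_0$ at every position that can be reached.

**Theorem 2.** Assume (7), $1\le k\le m$ and $\beta\ge rk\ln(em/k)+\ln N$. If the responder has a winning strategy from $(y^0,w^0)$, then $Z(y^0,w^0)\in Q_r^{\mathcal P}$ for every disjunction $\mathcal P$ with $N$ terms.

*Proof.* Fix a winning strategy and let $\beta_0=k\ln(em/k)$. We show by induction on $t$ that $Z(y,w)\in Q_t$ whenever $(y,w)$ is reached with at least $t\beta_0$ of the budget left. For $t=0$ this holds by definition.

Let $t\ge1$ and fix $\Pi$. The linear part $A$ of $y\mapsto\Pi Z(y,w)$ does not depend on $w$. Take $Y$ and $y'=T(Y)$ from Theorem 1. The adversary can afford the distribution of $y'$. Let $w'$ be the reply. By induction $Z(y',w')\in Q_{t-1}$, and by (7) we have $Z(Y,w')\in X$. Moreover,
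$$\Pi Z(Y,w')=\Pi Z(y',w'),\qquad \mathbb E\,Z(Y,w')=\mathbb E\,Z(y',w')=Z(y,w).$$
So $Z(y,w)$ lies in $Q_{t-1}$ and in $\operatorname{conv}\{z\in X:\Pi z\in\Pi Q_{t-1}\}$. Since $\Pi$ is arbitrary, it lies in $Q_t$.

Now let $Y$ have independent entries and mean $y^0$. Let $a(Y)$ index a term of $\mathcal P$ that contains the binary part of $Z(Y,w^0)$. Put $y'=\mathbb E[Y\mid a(Y)]$. Conditioning on $a(Y)$ lowers the entropy of $Y$ by at most $\ln N$. By subadditivity, the conditional entropy is at most $\mathbb E\,H(y')$. Hence the adversary can play $y'$ in the first round for at most $\ln N$.

Every resulting point $Z(y',w')$ lies in $Q_r$. Its binary part lies in a term of $\mathcal P$, by convexity of the terms. The mean of these points is $Z(y^0,w^0)$. $\square$

## 4 Integrality gaps for facility location

In this section we first state the two bounds and then prove them. Throughout, $k,r,N$ are positive integers and $k\le n$.

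**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Given $n,k,r,N$, let $\beta=rk\ln(en/k)+\ln N$. There is a metric instance with $n$ clients and $2n+1$ facilities of equal capacity on which the gap of $Q_r^{\mathcal P}$ is at least $c_0\ln(n/\beta)$, for every disjunction $\mathcal P$ with $N$ terms.

**Theorem 4.** There is an absolute constant $c_1$ such that, for every metric instance with $n$ clients and every $(x,y)\in Q_r$,
$$\mathrm{OPT}\le96\,f\cdot y+c_1\ln\Big(2+\frac{n}{(k-1)r+1}\Big)\,c\cdot x.$$
With the logarithm replaced by $\ln(2+n)$, this holds for every point of $Q_0$ that satisfies the inequalities (4).

**Corollary 1.** If $k\ge2$ and $kr\le n/\ln^2n$, the worst-case gap of $Q_r$ is $\Theta(\log(n/(kr)))$. If $k\ge1$ and $kr\le n^{1-\delta}$ for a fixed $\delta>0$, it is $\Theta(\log n)$.

*Proof.* Take $N=1$ and $t=n/(kr)$. In the first case $n/\beta\ge t/\ln(en)=\Omega(\sqrt t)$ and $(k-1)r\ge kr/2$. In the second case $n/\beta\ge n^\delta/\ln(en)$. Apply the two theorems. $\square$

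### 4.1 The lower bound

#### 4.1.1 Routing in an expander

For all large $n$ there are graphs on $n$ vertices, of bounded degree, in which every set of at most $n/2$ vertices grows by a fixed factor larger than one when its neighbors are added; see Hoory et al. (2006). A fixed power of such a graph is a graph $G$ whose degrees are at most an absolute constant $\Delta$ and in which
$$|\Gamma(A)|\ge3|A|\quad\text{whenever }|A|\le n/8.\tag{8}$$
Here $\Gamma(A)$ is the set of vertices with a neighbor in $A$. The next lemma is the online matching argument of Feldman et al. (1988).

**Lemma 1.** Suppose that vertices of $G$ make requests one at a time, each vertex at most twice, with at most $n/16$ requests in total. Each request can be answered at once by a neighbor of the requesting vertex, so that no vertex is used as an answer twice.

*Proof.* Let $S$ be the set of answers given so far, and let $n_v$ be the number of requests made by $v$. The function
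$$\sigma(A)=|\Gamma(A)\setminus S|-\sum_{v\in A}(2-n_v)$$
is submodular. We maintain $\sigma(A)\ge0$ for all $|A|\le n/8$, which holds initially by (8). Call such a set *critical* if $\sigma(A)=0$.

Before a request we have $|S|\le n/16-1$, and (8) gives $\sigma(A)\ge|A|-|S|$. Thus critical sets have at most $n/16-1$ elements. By submodularity, the union of two critical sets is critical.

Let $v$ make a request, and let $A^*$ be the union of the critical sets that do not contain $v$. We have $\sigma(A^*)=0$, $\sigma(A^*\cup\{v\})\ge0$ and $n_v\le1$. So $v$ has a neighbor outside $S\cup\Gamma(A^*)$, and we answer with it. The value of $\sigma$ is unchanged on sets containing $v$ and on subsets of $A^*$. On any other set of at most $n/8$ elements it was positive, and it drops by at most one. $\square$

#### 4.1.2 The instance

Let $\ell=\lfloor\log_8(n/(16\beta))\rfloor$ and $\varepsilon=2^{-\ell}$. We may assume that $\ell$ exceeds a large constant, since otherwise Theorem 3 only claims a gap of one when $c_0$ is small. As $\ell^3\le4^\ell$,
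$$\beta\ell^3/\varepsilon\le n/16.\tag{9}$$

The clients are the vertices of $G$, with the graph distance truncated at $\ell$. One more point $o$ is at distance $\ell$ from all of them. Every facility has capacity $U=(\Delta+2)n^2$, and every client has demand $U+1$. There is a *free* facility, of cost zero, at each vertex and at $o$. There is also a *costly* facility, of cost $1/\varepsilon$, at each vertex.

**Lemma 2.** $\mathrm{OPT}=\Omega(n\ell)$.

*Proof.* Let $A$ be the set of vertices whose costly facility is open. If $|A|\ge n2^{-\ell/2}$, the opening cost is at least $n2^{\ell/2}$.

Otherwise let $q$ be the distance to $A\cup\{o\}$. By part 1 of Proposition 3, the transportation cost is at least
$$(U+1)\sum_vq(v)-U\sum_vq(v)=\sum_vq(v).$$
Let $t=\lfloor(\ell/2-1)/\log_2(\Delta+1)\rfloor$. At most $|A|(\Delta+1)^t\le n/2$ vertices are within distance $t$ of $A$. Hence $\sum_vq(v)\ge nt/2$. $\square$

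We next define $Z$. The vector $y$ consists of the $n$ variables of the costly facilities, and all free facilities are open. The vector $w=(g,e,s)$ has an entry $g_{vv'}$ for each ordered pair of adjacent vertices, and entries $e_v,s_v$ for each vertex. At the point $Z(y,w)$,

- the costly facility at $v$ sends $a_v=y_v/\varepsilon$ to client $v$;
- the facility at $o$ sends $e_v$ to client $v$;
- the free facility at $v$ sends $g_{vv'}$ to each neighbor $v'$, and $U-s_v-\sum_{v'}g_{vv'}$ to client $v$.

Thus $s_v$ is unused capacity. Let $W$ be the set of nonnegative $w$ whose entries sum to at most $U$. Since $1/\varepsilon\le U$, condition (7) holds. For $w\in W$ and $y\in[0,1]^n$, the point $Z(y,w)$ lies in $Q_0$ if and only if
$$\sum_{v'}(g_{vv'}-g_{v'v})+s_v-e_v=a_v-1\quad\text{for every }v.\tag{10}$$

#### 4.1.3 The responder's strategy

Small changes of $y_v$ are absorbed by a small supply from $o$. Once the adversary has spent enough on $v$, the vertex receives a private walk in $G$ that absorbs arbitrary changes.

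*Proof of Theorem 3.* We start from $y_v=\varepsilon$, $g=1$ and $e_v=s_v=3/\ell$. This point costs at most $n+\Delta n+3n$. By Lemma 2 and Theorem 2, it suffices to give a winning strategy with budget $\beta$.

*Activation.* The *loss* of $v$ in a round is $h(y_v)-\mathbb E\,h(y'_v)$. Losses are nonnegative, they sum to the payment, and they are known once the distribution is announced. At that moment we *activate* every inactive vertex whose total loss, including the present round, exceeds $\varepsilon/\ell^2$. At most $\beta\ell^2/\varepsilon$ vertices are ever activated.

When $v$ is activated, we build a walk $v=v_0,v_1,\dots,v_\ell$, in which $v_t$ is the answer to a request by $v_{t-1}$. A vertex makes at most one request on activation and at most one after being an answer. By (9), Lemma 1 applies. Thus every vertex is entered by at most one step of all the walks together.

*Auxiliary quantities.* Let $\bar y_v$ equal $y_v$ while $v$ is inactive, and freeze it at the moment of activation, before the outcome of that round is selected. Put $\bar a_v=\bar y_v/\varepsilon$. Let $\tau_v\le\varepsilon/\ell^2$ be the total loss of $v$ in the completed rounds during which it stayed inactive. Define
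$$I(t)=t\ln\frac t\varepsilon+(1-t)\ln\frac{1-t}{1-\varepsilon},$$
$$\mu_v=\frac{a_v-\bar a_v}{\max\{1,\bar a_v\}},\qquad \nu_v=a_v-1-\mu_v,\qquad \rho_v=\frac2\ell+\frac\ell\varepsilon\big(I(\bar y_v)-\tau_v\big).$$

Each of $\mu_v,\nu_v,\rho_v$ is preserved in the mean in every round. If $v$ stays inactive, then $\mu_v=0$, and the expected increase of $I(\bar y_v)$ equals the loss of $v$ because $I+h$ is affine. If $v$ is active, then $\rho_v$ is constant and $\mu_v$ is a fixed affine function of $y_v$.

We claim that
$$\mu_v\ge-1,\qquad\rho_v\ge0,\qquad\rho_v+\nu_v\ge0.\tag{11}$$
The first inequality follows from $a_v\ge0$. The second follows from $\rho_v\ge1/\ell+(\ell/\varepsilon)I(\bar y_v)$ and $I\ge0$.

For the third, if $\bar a_v>1$, then $\nu_v=a_v(1-1/\bar a_v)\ge0$. If $\bar a_v\le1$, then $\nu_v=\bar a_v-1$. We have $I(\varepsilon)=I'(\varepsilon)=0$ and $I''\ge1/\varepsilon$ on $(0,\varepsilon]$, so $I(\bar y_v)\ge\varepsilon(1-\bar a_v)^2/2$. Therefore
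$$\rho_v\ge\frac1\ell+\frac\ell2(1-\bar a_v)^2\ge1-\bar a_v.$$

*The reply.* Let $\hat\mu_v=\mu_b$ if $v$ is entered by the walk of vertex $b$, and let $\hat\mu_v=0$ if no walk enters $v$. We set
$$g_{vv'}=\begin{cases}1+\dfrac{\ell-t+1}{\ell}\,\mu_b&\text{if }(v,v')\text{ is step }t\text{ of the walk of }b,\\[4pt]1&\text{otherwise,}\end{cases}$$
$$e_v=\rho_v+\frac1\ell,\qquad s_v=\rho_v+\nu_v+\frac{1+\hat\mu_v}{\ell}.$$
These formulas agree with the starting position. Building a walk does not change them, since $\mu_b=0$ at the moment when $b$ is activated. The walks are fixed before the outcome of the round is selected, so $\mathbb E\,w'=w$.

By (11), $w\ge0$. We also have $\mu_v,\nu_v\le1/\varepsilon$ and $I\le\ln(1/\varepsilon)\le\ell$. Hence every entry of $w$ is at most $4\ell^2/\varepsilon$, which is at most $n$ by (9) and $\beta\ge1$. There are at most $(\Delta+2)n$ entries, so $w\in W$.

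Finally, the first sum in (10) equals $\mu_v-\hat\mu_v/\ell$, and $s_v-e_v=\nu_v+\hat\mu_v/\ell$. Their total is $a_v-1$. Thus (10) holds at every position, and the strategy is winning. $\square$

### 4.2 The upper bound

The facilities that we open depend only on $y$. They are provided by the following lemma, proved in Appendix A.

**Lemma 3.** Let $y\in[0,1]^F$ and $L=\{i:y_i\ge1/32\}$. There is a set $O$ with $L\subseteq O\subseteq F$ and $f(O)\le96\,f\cdot y$ that has the following property. For every positive 1-Lipschitz function $p$, the set $F\setminus L$ can be partitioned into sets $T$ and $R$ such that

1. for every $v\in V$, the facilities of $T$ within distance $p(v)/25$ of $v$ have total $y$-value less than $1/32$;
2. $2\sum_{i\in R}u_iy_ip(i)\le\sum_{i\in O\setminus L}u_ip(i)$.

*Proof of Theorem 4.* We use only the two properties in Proposition 2. The second one is void for $K=0$, which gives the last sentence of the theorem.

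Let $\kappa=n/(K+1)$. Take $O$ from Lemma 3, fix a positive 1-Lipschitz $p$, and take the corresponding $T$ and $R$. Define the linear functional
$$\Lambda(q)=\sum_jd_jq(j)-\sum_{i\in L}u_iq(i)-2\sum_{i\in R}u_iy_iq(i).$$
By part 2 of Lemma 3 and part 2 of Proposition 3, it suffices to prove
$$\Lambda(p)\le O(\ln(2+\kappa))\,c\cdot x.\tag{12}$$

*Splitting $p$.* Let $\delta=1/200$. Call two points $v,v'$ *close* if $c(v,v')\le\delta\max\{p(v),p(v')\}$. In that case $(1-\delta)p(v')\le p(v)$. Let $B_t(v)$ be the set of points reachable from $v$ in at most $t$ steps between close points. Every point of $B_7(v)$ is within distance $7\delta(1-\delta)^{-7}p(v)\le p(v)/25$ of $v$. Hence
$$y(T\cap B_7(v))\le1/2,\tag{13}$$
where a facility belongs to a set of points if its location does.

Call a function $\psi$ *smooth* if $|\psi|=O(1)$ and $p(v)|\psi(v)-\psi(v')|=O(1)\,c(v,v')$ for all $v,v'$. Then $p\psi$ is $O(1)$-Lipschitz. Smoothness is preserved by products of two functions, by averages, and by taking the reciprocal of a function that is at least $1/2$.

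For $A\subseteq V$ let
$$\psi_A(v)=\min\Big\{1,\frac{c(v,A)}{\delta p(v)}\Big\},\qquad\psi_\emptyset=1.$$
The function $p\psi_A$ is $(1/\delta)$-Lipschitz. So $p(v)|\psi_A(v)-\psi_A(v')|\le(1+1/\delta)c(v,v')$, and $\psi_A$ is smooth.

Call $v$ *dense* if $B_1(v)$ contains more than $\kappa$ clients, and let $M$ be the set of dense points. We write $p=p_1+p_2$, where $p_1=p\psi_M$ and $p_2=p(1-\psi_M)$.

*Bounding $\Lambda(p_1)$ by flow covers.* We use the random partition of Calinescu et al. (2005), with varying radii. Order the clients uniformly at random, and choose $\alpha$ uniformly in $[0,\delta/4]$. Assign each point $v$ to the first client $a$ with $c(a,v)\le\alpha p(a)$. Points assigned to the same client form a *piece*, and each unassigned point is a piece by itself. Every piece lies in some set $B_1(v)$.

We claim that for a client $j$ that is not dense and any point $v$,
$$p(j)\Pr[j\text{ and }v\text{ lie in different pieces}]\le\frac8\delta(1+\ln\kappa)\,c(j,v).\tag{14}$$
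Here $\kappa\ge1$, since $j\in B_1(j)$. We may assume $c(j,v)\le\delta p(j)/4$, as (14) is trivial otherwise.

For a client $a$, let $l_a\le l'_a$ be the two numbers $c(a,j)/p(a)$ and $c(a,v)/p(a)$. Only clients with $l_a\le\delta/4$ can receive $j$ or $v$. These clients are close to $j$. So there are at most $\kappa$ of them, and each has $l'_a-l_a\le2c(j,v)/p(j)$. Sort them by $l_a$.

Suppose that $j$ and $v$ are separated, and let $a$ be the first client in the random order with $l_a\le\alpha$. Then $\alpha<l'_a$. If $a$ has position $t$ in the sorted list, it precedes the $t-1$ earlier clients of that list in the random order. For a given $a$ these two events have joint probability at most $8c(j,v)/(\delta p(j)t)$. Summing over $t$ proves (14).

For a piece $P$ and $t>0$, let $\Omega=\{v\in P:p_1(v)>t\}$. Apply (4) with $J=D\cap\Omega$, $F_0=L\cap\Omega$ and $F_1=T\cap\Omega$. By (13) we get $d(J)-u(F_0)\le2x(F_2,J)$, and this is also true when the left side is not positive. The facilities of $R\cap\Omega$ supply at most $\sum_{i\in R\cap\Omega}u_iy_i$. Hence
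$$\Lambda(\mathbf 1_\Omega)\le2\,x(F\setminus\Omega,\ D\cap\Omega).$$

Sum over the pieces and integrate over $t$. The left side becomes $\Lambda(p_1)$. On the right, the coefficient of $2x_{ij}$ is at most $|p_1(j)-p_1(i)|$ if $i$ and $j$ lie in the same piece, and it is $p_1(j)$ otherwise. The function $p_1$ is $O(1)$-Lipschitz, is at most $p$, and vanishes at dense points. Taking expectations and using (14), we obtain
$$\Lambda(p_1)\le O(\ln(2+\kappa))\,c\cdot x.$$

*Bounding $\Lambda(p_2)$ by disjunctions.* Choose a maximal family of dense points $a$ whose sets $B_1(a)$ are disjoint. It has at most $K$ members. Every dense point lies in some $B_2(a)$, so every point with $p_2>0$ lies in some $B_3(a)$. Partition the facilities $i\in T$ with $p_2(i)>0$ into groups $G_a\subseteq B_3(a)$. Take the random point $(x^\omega,y^\omega)$ from part 2 of Proposition 2.

Let $A^\omega$ be the set of locations of the grouped facilities with $y^\omega_i>0$, and let $\psi^\omega=\psi_{A^\omega}$. If $\psi^\omega(v)<1$, then $y^\omega(G_a)>0$ for some group that meets $B_1(v)$. Such groups are disjoint and lie in $B_7(v)$. By (13) this event has probability at most $1/2$. Thus $\mathbb E\,\psi^\omega\ge1/2$ everywhere. Define
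$$q^\omega=p_2\,\frac{\psi^\omega}{\mathbb E\,\psi^\omega}.$$

This function is $p$ times a smooth function, so it is $O(1)$-Lipschitz. It satisfies $\mathbb E\,q^\omega=p_2$ and $0\le q^\omega\le2p_2$. Also $y^\omega_iq^\omega(i)=0$ for every $i\in T$. Part 1 of Proposition 3 gives
$$\sum_jd_jq^\omega(j)\le\sum_{i\in L}u_iq^\omega(i)+2\sum_{i\in R}u_iy^\omega_ip_2(i)+O(1)\,c\cdot x^\omega.$$
Taking expectations yields $\Lambda(p_2)\le O(1)\,c\cdot x$. This completes the proof of (12). $\square$

### 4.3 A note on branch-and-cut

In Theorem 3 all cuts precede the branching. When we branch on single variables, the same bound holds for cuts generated inside the tree.

**Corollary 2.** Let $k<n$ and $\beta=r(k+1)\ln(en/(k+1))+\ln N$. There is a metric instance with $n$ clients on which the following holds. Consider a branch-and-cut tree that starts from $Q_0$, branches on single binary variables, and has at most $N$ leaves. Suppose that every path from the root has at most $r$ rounds of cuts, each round consisting of cuts valid for $\mathcal C_k$ of the current node relaxation. Then $\mathrm{OPT}$ is at least $c_0\ln(n/\beta)$ times the smallest LP value of a leaf.

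*Proof.* Take the instance of Theorem 3 for $k+1$. Consider a node with fixings $\Phi$ after $t$ rounds. By induction, using part 4 of Proposition 1 and the monotonicity of $\mathcal C_k$, its relaxation contains $\mathcal C_{k+1}^t(Q_0)\cap\Phi$. Apply Theorem 3 to the disjunction formed by the leaves. $\square$

Suppose that $kr\ln(en/k)=o(n)$. Then such a tree needs $2^{\Omega(n)}$ leaves in the worst case to certify any fixed approximation ratio, although a constant ratio can be certified in polynomial time by the method of An et al. (2017).

## 5 Conclusion

We have bounded the effect of all cuts from $k$ rows without describing any of them. One round can be simulated at a cost of $k\ln(em/k)$ units of entropy, and a tree with $N$ leaves at a cost of $\ln N$. Theorem 2 turns this into a method for proving lower bounds in mixed 0-1 programs. For metric capacitated facility location, the method determines the worst-case gap of $r$ rounds of (1) up to a constant factor when $k\ge2$ and $kr\le n/\ln^2n$.

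Three points are not settled. For $kr>n/\ln^2n$, the upper bound is $O(\log\log n)$ and the lower bound need not match it. The improvement over $O(\log n)$ in Theorem 4 uses part 3 of Proposition 1, and we have not proved it for the weaker closure defined by $k$ aggregated rows alone. Finally, for the dependence on $N$ we prove only a lower bound. It would also be of interest to apply Theorem 2 to lot-sizing and network design.

## A Proof of Lemma 3

*Proof.* Let $\theta=1/32$. Call a set $A\subseteq F\setminus L$ *heavy* if $y(A)\ge\theta$. We take $O=L\cup O_1\cup O_2$, where each of the three sets costs at most $f\cdot y/\theta$. For $L$ this is clear.

*The set $O_1$.* Facility $i$ has *class* $t$ if $2^t\le u_i<2^{t+1}$. Within each class, repeatedly remove a heavy set of least diameter, chosen minimal under inclusion, until no heavy set remains. Call the removed sets *bundles*. Each bundle has $y$-value in $[\theta,2\theta)$. Let $O_1$ contain a cheapest facility of each bundle. The bundles are disjoint, so $f(O_1)\le f\cdot y/\theta$.

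Every heavy set $A$ within one class meets some bundle. When the first such bundle was chosen, all of $A$ was still available. Therefore:

(a) Every heavy set $A$ within one class meets a bundle of diameter at most $\operatorname{diam}A$.

*The set $O_2$.* We follow the primal-dual method of Jain and Vazirani (2001), with the ordered pruning of Shmoys et al. (2004). Process all heavy sets by nondecreasing diameter, starting from $\pi=0$. For each set $A$, raise $\pi_A$ as far as the constraints $\sum_{A'\ni i}\pi_{A'}\le f_i$ allow. Call $i\in F\setminus L$ *tight* once its constraint holds with equality. Two tight facilities *conflict* if they lie in a common set $A$ with $\pi_A>0$.

At the end, scan the tight facilities by nonincreasing capacity. Add a facility to $O_2$ unless it conflicts with one already added. Each set with $\pi_A>0$ contains at most one facility of $O_2$, so
$$f(O_2)\le\sum_A\pi_A\le\frac1\theta\sum_A\pi_Ay(A)\le\frac{f\cdot y}\theta.$$

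Just after a heavy set $A$ is processed, some $i\in A$ is tight. No later set containing $i$ receives a positive value. Either $i\in O_2$, or $i$ conflicts with a facility of $O_2$ that was scanned earlier. Therefore:

(b) For every heavy set $A$ there are $i\in A$ and $i'\in O_2$ with $u_{i'}\ge u_i$ and $c(i,i')\le\operatorname{diam}A$.

*The partition.* Fix $p$. Let $R_1$ consist of the facilities $i$ that lie in a bundle of diameter at most $p(i)/2$. Let $R_2$ consist of the other $i\in F\setminus L$ for which some $i'\in O_2$ has $u_{i'}\ge u_i$ and $c(i,i')\le p(i)/10$. Assign each $i\in R_2$ to one such $i'$. Put $R=R_1\cup R_2$ and $T=F\setminus(L\cup R)$.

Let $A$ be the set of facilities of $T$ within distance $p(v)/25$ of $v$. Each $i\in A$ has $p(i)\ge24p(v)/25$, so $\operatorname{diam}A\le p(i)/12$. If $A$ were heavy, (b) would place one of its members in $R$. This proves part 1.

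Consider a bundle with opened facility $i'$. Its members $i\in R_1$ have $u_i\le2u_{i'}$ and $p(i)\le2p(i')$. Their total $y$-value is less than $2\theta$, so they contribute at most $8\theta u_{i'}p(i')$ to $\sum_{i\in R}u_iy_ip(i)$.

Now consider the facilities of $R_2$ assigned to one $i'\in O_2$. Each of them satisfies $0.9\,p(i)\le p(i')\le1.1\,p(i)$. They lie within distance $p(i')/9$ of $i'$, so their diameter is at most $p(i)/2$ for each such $i$. Those in any one class have $y$-value less than $\theta$, since otherwise (a) would place one of them in $R_1$. If $i'$ has class $t'$, their total contribution is at most
$$\theta\sum_{t\le t'}2^{t+1}\cdot2p(i')\le8\theta u_{i'}p(i').$$

Adding the two kinds of contributions gives
$$\sum_{i\in R}u_iy_ip(i)\le16\theta\sum_{i\in O\setminus L}u_ip(i).$$
Since $16\theta=1/2$, this is part 2. $\square$
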